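# A Switching Threshold for Learning Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deploying a new policy is often the expensive step of reinforcement learning (RL). We study episodic linear mixture MDPs with unknown transitions and full-information rewards, chosen by an adversary who watches the agent's trajectories. The POWERS algorithm of He, Zhou and Gu attains the near-minimax regret $\tilde O(dH\sqrt T)$, but deploys a new policy in every episode. Here $d$ is the feature dimension, $H$ the horizon and $T$ the number of steps. We determine how far the number of policy switches can be reduced. With $N\le c\sqrt{T\log|\mathcal A|}$ switches, every algorithm has regret $\Omega(\min\{T,T\sqrt{H\log|\mathcal A|/N}\})$, which is $\Omega(T^{3/4})$, even when the transitions are known. With $\tilde O(\sqrt{T\log|\mathcal A|}+dH)$ switches, a new algorithm attains expected regret $\tilde O(dH\sqrt T+H\sqrt{T\log|\mathcal A|}+d^2H^3)$ for any number of states. The minimax regret therefore drops from $T^{3/4}$ to $T^{1/2}$ while the switching budget grows by only a polylogarithmic factor.

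## 1 INTRODUCTION

In an adversarial Markov decision process (MDP), the transitions are fixed while the rewards change between episodes (Even-Dar et al., 2009). For large state spaces, Cai et al. (2020) studied this problem under the linear mixture assumption. He et al. (2022) then proposed POWERS, whose regret over $K=T/H$ episodes is
$$\tilde O\big(dH\sqrt T+\sqrt{dH^3T}+\sqrt{H^3T\log|\mathcal A|}+d^2H^3+d^{2.5}H^{2.5}\big).\tag{1.1}$$
They also gave a lower bound of $\Omega(dH\sqrt T)$. That bound already holds for a fixed reward, so in their parameter regime robustness to adversarial rewards costs no regret.

Robustness may still have a cost in *policy switches*. POWERS makes one in each episode, whereas logarithmically many suffice for linear function approximation with a fixed reward (Wang et al., 2021). The standard remedy of splitting the episodes into $N$ batches gives regret of order $T/\sqrt N$. It therefore loses the $\sqrt T$ rate unless $N$ is linear in $T$.

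In this paper, we ask how many switches the $\sqrt T$ rate requires. Let $N_*=\sqrt{T\log|\mathcal A|}$.

- **Below $cN_*$ switches, batching is optimal.** We construct an adversary that forces regret $\Omega(T\sqrt{H\log|\mathcal A|/N})$ whenever this is at most $T$. It runs a trend in the rewards and stops as soon as the agent visibly profits from it.
- **Slightly above $N_*$, the constraint costs nothing.** We propose an algorithm, COVERT, whose expected regret is at most (1.1) and which makes $\tilde O(N_*+dH)$ switches. It adds random policy changes that are too small to detect from the trajectories.
- **Randomization is necessary.** If the policy is a deterministic function of the history, as in POWERS, the lower bound persists up to $N=K/16$.

The threshold has a short explanation. A change of size $\ell^{-1/2}$ stays hidden for $\ell$ episodes, so one switch earns about $\sqrt\ell$ from a trend of length $\ell$. Over $K/\ell$ such trends, the best fixed policy earns about $\sqrt{K\ell}$. The agent breaks even at $N\approx\sqrt K$, *whatever the value of $\ell$*. To our knowledge, the resulting jump in the regret is new even for two experts.

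**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Gamma=H\log|\mathcal A|$, so that $N_*=\sqrt{K\Gamma}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides logarithms of $d,T,B$. The Hellinger distance is $\mathsf D(p,q)=\|\sqrt p-\sqrt q\|_2$. We use the elementary bounds
$$\mathrm{TV}(p,q)\le\mathsf D(p,q),\qquad\big|\|g\|_{L_2(p)}-\|g\|_{L_2(q)}\big|\le\|g\|_\infty\mathsf D(p,q).\tag{1.2}$$

## 2 RELATED WORK

**Adversarial linear mixture MDPs.** After Cai et al. (2020) and He et al. (2022), Ji et al. (2024) obtained horizon-free bounds and Li et al. (2024) obtained near-optimal dynamic regret. Li and Tsuchiya (2026) improved the horizon dependence of policy optimization under bandit feedback. All these algorithms update the policy in every episode. Shi et al. (2023) studied switching costs in tabular adversarial MDPs, where bandit feedback leads to a $T^{2/3}$ rate.

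**Online learning with few switches.** Earlier work treats two extremes.

- Against an oblivious adversary, $\sqrt{K\log n}$ switches suffice for optimal regret with $n$ experts, and the regret degrades continuously, as $K\log n/N$, below that budget (Kalai and Vempala, 2005; Altschuler and Talwar, 2018). See Sherman and Koren (2021) for convex losses. With policies as experts, $\log n$ is linear in the number of states. These expert algorithms also fail against an adversary who sees the actions.
- Against an adversary who sees the current decision in a convex set, Chen et al. (2020) proved that $K/\sqrt N$ is optimal for every $N$.

A stochastic policy lies between the extremes, because the adversary sees only samples from it. The work of Chen et al. is the closest to our lower bound. We use the quadratic potential from their one-dimensional proof, and replace their access to the decision by a random sign and a sequential test.

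**Techniques we build on.** Our batch update is the soft Bellman backup (Neu et al., 2017), in the optimistic form also used by Li and Tsuchiya (2026). Likelihood-based confidence sets are standard (Zhang, 2006; Liu et al., 2022). So are the determinant potential (Abbasi-Yadkori et al., 2011) and the Hellinger chain rule (Jayram, 2009). Our sampling across time scales resembles randomized multilevel estimation (Rhee and Glynn, 2015). The size $\ell^{-1/2}$ is the square-root law of covert communication (Bash et al., 2013).

## 3 PRELIMINARIES

**Episodic adversarial MDPs.** The state space $\mathcal S$ is countable, the action set $\mathcal A$ is finite, and the initial state $s_1$ is fixed. We assume $|\mathcal A|\ge2$, $H\ge2$ and $K\ge\Gamma$.

Before episode $k$, the agent chooses a Markov policy $\pi^k$ and the adversary chooses rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$. The agent then observes its trajectory $(s_1^k,a_1^k,\dots,s_{H+1}^k)$ and all of $r^k$. The adversary may randomize. It knows the MDP, the algorithm and all past trajectories, but not the agent's private coins.

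Let $V^{\pi,P'}(R)$ be the value of policy $\pi$ from $s_1$ under kernel $P'$ and reward $R$. Let $\mathbb P^{\pi,P'}$ be the trajectory law. We omit $P'$ when it is the true kernel $P$. Define
$$\mathrm{Regret}(K)=\sup_\pi\sum_{k=1}^K\big(V^\pi(r^k)-V^{\pi^k}(r^k)\big),\qquad\mathrm{Switch}(K)=\#\{k<K:\pi^{k+1}\ne\pi^k\}.$$

**Linear mixture MDPs.** We use the model of He et al. (2022).

**Definition 3.1.** An MDP is a $B$-bounded linear mixture MDP, with $B\ge1$, if $P_h(s'|s,a)=\langle\phi(s'|s,a),\theta_h\rangle$ for a known map $\phi$ into $\mathbb R^d$ and unknown vectors with $\|\theta_h\|_2\le B$. We require $\|\sum_{s'}\phi(s'|s,a)V(s')\|_2\le1$ for all $(s,a)$ and all $V:\mathcal S\to[0,1]$.

Write $P_\theta=\langle\phi,\theta\rangle$. Taking $V$ to indicate where one coordinate of $\phi$ is positive, or negative, gives $\sum_{s'}\|\phi(s'|s,a)\|_2\le2d$. Hence the set $\Xi$ of all $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta$ is a transition kernel is compact.

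**Directions and tilts.** Fix a policy $\pi$. A *direction* is a family $u=(u_h)_{h\in[H]}$ of bounded functions with $\sum_a\pi_h(a|s)u_h(s,a)=0$ for all $h,s$. Along a trajectory of $\pi$, the values $u_h=u_h(s_h,a_h)$ are martingale differences. Set
$$\langle u,v\rangle_{P'}=\mathbb E^{\pi,P'}\sum_hu_hv_h,\qquad\|u\|_*^2=\max\Big\{\sup_{h,s,a}u_h(s,a)^2,\ \sup_{h,s}\mathbb E^\pi\Big[\sum_{h'\ge h}u_{h'}^2\,\Big|\,s_h=s\Big]\Big\},$$
and let $\|u\|_{P'}^2=\langle u,u\rangle_{P'}$. If $|u_h|<1$, the *tilt* $\pi[u]_h=\pi_h(1+u_h)$ is a Markov policy. Its trajectory law has density $Z_u=\prod_h(1+u_h)$ with respect to $\mathbb P^\pi$.

For a set $I$ of episodes, let $R_I=\sum_{k\in I}r^k$. Let $A_I^{P'}$ be the advantage function $Q_h-V_h$ of $\pi$ under $P'$ and $R_I$. It is a direction, it is additive in $I$, and
$$|A^{P'}_{I,h}|\le|I|H,\qquad\mathbb E^{\pi,P'}\Big[\sum_{h'\ge h}(A^{P'}_{I,h'})^2\,\Big|\,s_h=s\Big]\le(|I|H)^2.\tag{3.1}$$
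The second bound holds because the advantages are among the orthogonal increments of the Doob martingale of a return in $[0,|I|H]$.

## 4 THE PROPOSED ALGORITHM

In this section, we describe COVERT (Algorithm 1). It works in batches and has three components: model estimation, a public update of a base policy, and hidden bets around that policy. For a small absolute constant $c_0>0$, set
$$m=\lceil3\log_2T\rceil,\qquad\epsilon=\frac{c_0}m,\qquad\kappa=\frac\epsilon{5m},\qquad\lambda_0=\frac\kappa{64m^2HL},$$
where $L=2^J$ is the smallest power of two exceeding $\sqrt{K/\Gamma}$. Note that $1\le J\le m$.

> **Algorithm 1: COVERT**
>
> 1. Set $\lambda\leftarrow\lambda_0$, $S\leftarrow0$ and $\pi\leftarrow$ uniform.
> 2. For each batch $b=1,2,\dots$:
>    - Update the confidence sets and choose any $\hat P\in\mathcal P_b$.
>    - For episodes $t=1,2,\dots$ of the batch:
>      - Play $\pi[\sum\zeta_Iv_I]$, where the sum is over pairs $(I,I')$ with $t\in I'$.
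>      - If the batch continues, take the pair whose $I$ ends at $t$ and privately draw $\zeta_I\sim\mathrm{Bernoulli}(p_I)$.
>    - Set $\pi\leftarrow\pi^+$ by (4.1), and $S\leftarrow S+S_b$.
>    - If $\lambda^2S\ge2\Gamma$, start a new *phase*: set $\lambda\leftarrow\lambda/2$, $S\leftarrow0$ and $\pi\leftarrow$ uniform.

We write $\pi_b$, $\lambda_b$ and $L_b$ for the base policy, rate and length of batch $b\ge1$. Directions in that batch refer to $\pi_b$.

**Model estimation.** Let
$$\epsilon_0=1/(dK^2),\qquad\beta=2d\log(1+2B/\epsilon_0)+2\log(HT)+4,\qquad\iota=\log(1+2B^2dK^3).$$
Start from $\mathcal C_{1,h}=\Xi$. Before batch $b\ge2$, let $\hat\theta$ maximize over $\Xi$ the likelihood of all past stage-$h$ transitions, and set
$$\mathcal C_{b,h}=\Big\{\theta\in\mathcal C_{b-1,h}:\sum_{k\text{ before }b}\mathsf D^2\big(P_\theta(\cdot|s_h^k,a_h^k),P_{\hat\theta}(\cdot|s_h^k,a_h^k)\big)\le\beta\Big\}.$$
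If this set is empty, keep a single point of $\mathcal C_{b-1,h}$ instead.

Let $\mathcal P_b$ consist of the kernels obtained by choosing some $\theta\in\mathcal C_{b,h}$ separately for each $(h,s,a)$. Let $w_{b,h}(s,a)$ be the Hellinger diameter of $\{P_\theta(\cdot|s,a):\theta\in\mathcal C_{b,h}\}$. The batch ends after $L$ episodes, at episode $K$, or as soon as
$$X_{b,h}:=\sum_{k\in b}w_{b,h}(s_h^k,a_h^k)^2\ge\beta\quad\text{for some }h.$$
Call batch $b$ *good* if $\theta_h\in\mathcal C_{b,h}$ for all $h$. Goodness is determined when the batch starts, and the good batches form an initial segment.

**Lemma 4.1.** With probability at least $1-1/T$, all batches are good. Moreover, $\sum_bX_{b,h}\le69\beta d\iota$ always holds for every $h$. Hence there are at most $K/L+69dH\iota+1$ batches.

**Public update.** After the batch, let $R_b$ be its total reward. Starting from $U_{H+1}=0$, compute
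$$Q_h=R_{b,h}+\max_{P'\in\mathcal P_b}P'_hU_{h+1},\qquad U_h(s)=\frac1\lambda\log\sum_a\pi_h(a|s)e^{\lambda Q_h(s,a)},\qquad\pi_h^+=\pi_he^{\lambda(Q_h-U_h)}.\tag{4.1}$$

**Hidden bets.** Number the episodes of the batch $1,\dots,L_b$. For $0\le j\le J$, the *intervals of level $j$* are the nonempty sets $\{(i-1)2^j+1,\dots,i2^j\}\cap[L_b]$. Intervals of different levels count as distinct.

A *pair* $(I,I')$ consists of two intervals of the same level, with $I$ first, whose union is an interval of the next level. For each $t<L_b$, exactly one pair has $I$ ending at $t$. Its level is the exponent of 2 in $t$. A bet tilts the policy during $I'$ towards the actions that did well during $I$.

Call $(h,s)$ *reliable* if the laws of the trajectory of $\pi_b$ started at $(h,s)$, under the kernels in $\mathcal P_b$, have Hellinger diameter at most $H^{-1/2}$. Let $\bar A_I$ equal $A_I^{\hat P}$ at reliable $(h,s)$ and zero elsewhere. Define
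$$\nu_I=\sup_{P'\in\mathcal P_b}\|\bar A_I\|_{P'},\qquad S_b=\sum_{\text{all intervals }I}\nu_I^2.$$
For a pair $(I,I')$ of level $j$, set
$$c_I=32\lambda_b(J-j),\qquad p_I=\min\Big\{1,\ c_I\Big(\frac{2mH|I|}\kappa+\frac{\nu_I\sqrt{|I|}}\epsilon\Big)\Big\},\qquad v_I=\frac{c_I}{p_I}\bar A_I.\tag{4.2}$$

The first term in $p_I$, together with the choice of $\lambda_0$ when $p_I=1$, gives
$$2|I|H\,c_I/p_I\le\kappa/m.\tag{4.3}$$
At most $J\le m$ bets are active at once, so every deployed policy is valid. The second term in $p_I$ keeps the bet hidden. All quantities in (4.1) and (4.2), as well as the batch endpoints, are functions of the trajectories and rewards alone.

### 4.1 Computational complexity

COVERT maximizes over confidence sets at every state. We do not claim that it is efficient in the oracle model of He et al. (2022). Our results concern regret and switching only.

## 5 MAIN RESULTS

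In this section, we give the upper bounds, the lower bounds, and the threshold that they determine together.

**Theorem 5.1.** For every $B$-bounded linear mixture MDP and every adversary, the following hold.

(a) COVERT, with a cap on its number of bets, always makes $O(\sqrt{T\log|\mathcal A|}\,\log^3T+dH\iota)$ switches and satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le\tilde O\big(dH\sqrt T+H\sqrt{T\log|\mathcal A|}+d^2H^3\big).$$

(b) For $138dH\iota\le N\le K$, a variant without bets makes at most $N$ switches and has expected regret at most $O(T\sqrt{H\log|\mathcal A|/N})+\tilde O(dH\sqrt T)$.

**Remark 5.2.** Compared with (1.1), part (a) removes the term $\sqrt{dH^3T}$ and saves a factor $\sqrt H$ in the term with $\log|\mathcal A|$. It holds in expectation, whereas (1.1) holds with high probability. Even with unlimited switching, the first term is necessary for large action sets (He et al., 2022), and the second is asymptotically necessary (Ji et al., 2024).

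The next theorem shows that the budget in part (a) cannot be reduced by more than logarithmic factors once $T$ is large.

**Theorem 5.3.** Let $1\le N\le2^{-22}\sqrt{T\log|\mathcal A|}$ be an integer. For all $d,B\ge1$, there are a $B$-bounded linear mixture MDP with known deterministic transitions and an adversary such that every algorithm with $\mathbb E\,\mathrm{Switch}(K)\le N$ satisfies
$$\mathbb E\,\mathrm{Regret}(K)\ge2^{-12}\,T\min\Big\{1,\sqrt{H\log|\mathcal A|/N}\Big\}.\tag{5.1}$$

**Proposition 5.4.** Suppose that $\pi^k$ is a deterministic function of the past trajectories and rewards. If the algorithm makes at most $N$ switches, where $1\le N\le K/16$, then some adversary forces (5.1) on the same MDP.

**Remark 5.5.** Under any deterministic update schedule, POWERS therefore needs a number of switches nearly linear in $K$ to keep its $\sqrt T$ rate, for fixed $d,H,|\mathcal A|$.

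Let $\mathcal R(N)$ be the minimax expected regret of algorithms that make at most $N$ switches. Combining the two theorems gives the threshold.

**Corollary 5.6.** There are absolute constants $c,C>0$ such that, for fixed $d,H,|\mathcal A|,B$ and all sufficiently large $T$,
$$\mathcal R(N)=\begin{cases}\Theta\big(T\sqrt{H\log|\mathcal A|/N}\big),&C(dH\iota+\Gamma)\le N\le cN_*,\\[2pt]\tilde O\big(dH\sqrt T+H\sqrt{T\log|\mathcal A|}\big),&N\ge CN_*\log^3T.\end{cases}$$
At $N=\lfloor cN_*\rfloor$, the first line equals $\Theta(H^{1/2}T^{3/4}\log^{1/4}|\mathcal A|)$.

## 6 PROOF OVERVIEW

In this section, we state the lemmas behind Theorem 5.1. All proofs are in the appendices. For a comparator $\pi^*$, the regret in batch $b$ equals
$$\underbrace{V^{\pi^*}(R_b)-V^{\pi_b}(R_b)}_{\mathrm{Loss}_b}-\underbrace{\sum_{k\in b}\big(V^{\pi^k}(r^k)-V^{\pi_b}(r^k)\big)}_{\mathrm{Gain}_b}.$$
We show that the trends which make the loss large make the gain larger still. Define
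$$\omega_b^2=12\,\mathbb E^{\pi_b}\sum_hw_{b,h}(s_h,a_h)^2,\qquad e_I=|I|H^{3/2}\omega_b,\qquad W_b=\sum_I\|A_I\|^2,\qquad E_b=\sum_Ie_I^2,$$
where the last two sums run over all intervals of the batch. Since $\sum_I|I|^2\le2LL_b$, we have $E_b\le2H^3LL_b\omega_b^2$.

**Step 1: Bounding the loss.**

**Lemma 6.1.** We always have $\nu_I\le2|I|H$. In a good batch, for every $P'\in\mathcal P_b$,
$$\|\bar A_I\|_*\le2|I|H,\qquad\|\bar A_I-A_I\|\le3e_I,$$
$$\|\bar A_I\|\le\nu_I\le\|A_I\|+4e_I,\qquad\|A_I^{P'}\|_{P'}\le\|A_I\|+2e_I.$$

**Lemma 6.2.** Let $\Delta_b=\mathbb E^{\pi^*}\sum_h\log(\pi^+_{b,h}/\pi_{b,h})(a_h|s_h)$. In a good batch with $\lambda_bLH\le1/8$, for every $\pi^*$,
$$\mathrm{Loss}_b\le\Delta_b/\lambda_b+HL_b\omega_b+4\lambda_b\sup_{P'\in\mathcal P_b}\|A_b^{P'}\|_{P'}^2.$$

**Step 2: Bounding the gain.** Small tilts change the value almost linearly and barely change the trajectory law. Call a trajectory *typical for $u$* if $|\sum_hu_h|\le\epsilon$ and $\sum_hu_h^2\le\epsilon^2$.

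**Lemma 6.3.** Let $\|u\|_*+\|v\|_*\le\kappa$, and let $\mathcal T$ be the set of trajectories typical for both $u$ and $v$. The following hold, with constants independent of $c_0$.

(i) The complement of $\mathcal T$ has probability at most $2T^{-6}$ under each of $\pi$, $\pi[u]$ and $\pi[u+v]$. On $\mathcal T$, we have $Z_u\ge1/2$.

(ii) For every interval $I$,
$$V^{\pi[u+v]}(R_I)-V^{\pi[u]}(R_I)\ge\langle v,A_I\rangle-C_1\epsilon\|v\|\|A_I\|-O(T^{-3}).$$

(iii) The ratio $\rho=\mathbb 1_{\mathcal T}Z_{u+v}/Z_u$ satisfies $\mathbb E^{\pi[u]}\rho^2\le1+O(\|v\|^2+T^{-6})$.

The key lemma shows that the adversary cannot react to the bets well enough to cancel their profit.

**Lemma 6.4.** For a sufficiently small absolute constant $c_0$, conditionally on the history before a good batch,
$$\mathbb E\,\mathrm{Gain}_b\ge\mathbb E\big[15\lambda_bW_b-O(m\lambda_bH^2L_b+m^2\lambda_bE_b+L_b/T)\big].$$

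Together, the two steps leave a negative term $-\lambda_bS_b$ in every batch. Each completed phase thus earns enough to pay for the next one. Halving $\lambda$ keeps the number of bets small.

## 7 CONCLUSION AND FUTURE WORK

We showed that the $K$ policy updates of POWERS can be reduced to $\tilde O(\sqrt{T\log|\mathcal A|}+dH)$ without increasing its regret bound. With a small constant times $\sqrt{T\log|\mathcal A|}$ switches, the regret is already $\Omega(T^{3/4})$. We leave open whether the $\log^3T$ window can be narrowed to a constant factor. It is also open whether an oracle-efficient algorithm can reach the threshold with high probability.

## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 5.1

**Model error.** In a good batch, (4.3) and Lemma 6.1 give $\|v_I\|_*\le\kappa/m$. Every deployed tilt therefore has $\|\cdot\|_*$-norm at most $\kappa$. Since $\sum_hw_{b,h}^2\le2H$, Lemma 6.3(i) yields, for each episode $k$ of the batch,
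$$\omega_b^2\le24\,\mathbb E^{\pi^k}\sum_hw_{b,h}^2+48HT^{-6}.$$
Sum over episodes, and apply Lemma 4.1 and then Cauchy–Schwarz:
$$\mathbb E\sum_{b\text{ good}}L_b\omega_b^2=\tilde O(d^2H),\qquad\mathbb E\sum_{b\text{ good}}HL_b\omega_b=\tilde O(dH\sqrt T).\tag{A.1}$$
Batches that are not good contribute at most 1 to the expected regret.

**Regret in part (a).** By Lemma 6.1, the last term in Lemma 6.2 is at most $8\lambda_bW_b+32\lambda_bE_b$. The same lemma gives $S_b\le2W_b+32E_b$. So in a good batch, simultaneously for all $\pi^*$,
$$\mathrm{Loss}_b\le\big(\Delta_b/\lambda_b-\lambda_bS_b\big)+HL_b\omega_b+10\lambda_bW_b+64\lambda_bE_b.\tag{A.2}$$

Each phase starts from the uniform policy. Over any initial part of a phase, $\sum_b\Delta_b$ therefore telescopes to at most $\Gamma$. Phase $i=0,1,\dots$ has rate $2^{-i}\lambda_0$. Its contribution to the bracket in (A.2) is at most $2^i\Gamma/\lambda_0$, and at most $-2^i\Gamma/\lambda_0$ once the phase is complete. If the last good batch lies in phase $n$, then
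$$\sum_{b\text{ good}}\big(\Delta_b/\lambda_b-\lambda_bS_b\big)\le\frac\Gamma{\lambda_0}\Big(2^n-\sum_{i<n}2^i\Big)=\frac\Gamma{\lambda_0}.$$

The remaining terms do not depend on $\pi^*$. Taking expectations and subtracting the gain from Lemma 6.4 gives
$$\mathbb E\,\mathrm{Regret}(K)\le\frac\Gamma{\lambda_0}+O(1+m\lambda_0H^2K)+\mathbb E\sum_{b\text{ good}}\big[HL_b\omega_b+O(m^2\lambda_0H^3L)L_b\omega_b^2\big].$$
Now $L=\Theta(\sqrt{K/\Gamma})$ and $\lambda_0=\Theta(1/(m^4HL))$. By (A.1), the right side is $\tilde O(H\sqrt{K\Gamma}+dH\sqrt T+d^2H^3)$.

**Switches in part (a).** Since $\nu_I\le2|I|H$, we always have $\lambda_0^2S_b\le8\lambda_0^2H^2L^2\le1\le\Gamma$. Phase $i$ can thus end only if $4^i\le K$, so there are at most $m$ phases. Each contributes at most $3\Gamma$ to $\sum_b\lambda_b^2S_b$.

Over all pairs in all batches, $\sum|I|\le mK$. By (4.2) and Cauchy–Schwarz,
$$\sum p_I\le\frac{mK}L+\frac{32m}\epsilon\sqrt{3m\Gamma}\sqrt{mK}=:\bar p=O(m^3\sqrt{K\Gamma}).$$
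The process $\exp(\sum\zeta_I-2\sum p_I)$ is a supermartingale. So the number of bets exceeds $2\bar p+\log T$ with probability at most $1/T$.

Freeze the policy if this cap is about to be exceeded. This changes the expected regret by at most 2. Each bet causes at most two switches and each new batch causes at most one. Lemma 4.1 completes the count.

**Part (b).** Use a single phase with no bets, and set $L=\lceil2K/N\rceil\le3K/N$ and $\lambda=\sqrt{\Gamma/(KL)}/(8H)$. By Lemma 4.1, there are at most $N$ switches.

If $\Gamma L>K$, the claim follows from $\mathrm{Regret}(K)\le T$. Otherwise $\lambda LH\le1/8$. Lemma 6.2, (3.1) and (A.1) then bound the expected regret by
$$\Gamma/\lambda+4\lambda H^2LK+\tilde O(dH\sqrt T)=O\big(T\sqrt{\Gamma/N}\big)+\tilde O(dH\sqrt T).\qquad\square$$

### A.2 Proof of Theorem 5.3

**The MDP.** Let $H_0=\lfloor H/2\rfloor$. The states are the action strings of length at most $H_0$, and $s_1$ is the empty string. An action is appended to the current string, except at strings of length $H_0$, which are absorbing leaves. This is a linear mixture MDP with $\phi=(P,0,\dots,0)$ and $\theta_h=(1,0,\dots,0)$. Set
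$$q=\min\{N,\lfloor H_0\log_2|\mathcal A|\rfloor\},\qquad n=8\lceil N/q\rceil,\qquad\ell=\lfloor K/(qn)\rfloor,\qquad g=\ell\sqrt n.$$

Then $q\ge\min\{N,\Gamma/6\}$ and $8N\le qn\le16N$. The assumptions on $N$ and $K$ give $qn^2\le256N^2/q\le2^{-14}K$. Hence $\ell\ge2^{14}n$ and $\ell\ge K/(2qn)$. Fix a surjection $\chi$ from the leaves onto $\{\pm1\}^q$.

**The adversary.** It runs $q$ consecutive segments and gives zero reward afterwards. Segment $i$ keeps a counter $G$, initially zero, and consists of blocks. Each block proceeds as follows.

1. Draw a fresh uniform sign $\xi$ and put $z=G/g$.
2. In each episode, give reward $(1+\xi\chi_i(x))/2$ at every leaf $x$ and zero elsewhere. Let $y_k\in\{\pm1\}$ be the value of $\chi_i$ at the leaf the agent reaches.
3. End the block after $\ell$ episodes, or as soon as the sum of $\xi(y_k-z)$ over the block reaches $2\sqrt\ell$.
4. Add $\xi$ times the block's length to $G$.

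The segment ends after $n$ blocks or once $|G|\ge g$. All segments fit into the $K$ episodes. Call a block *full* if its length is $\ell$.

**Many blocks are full.** Condition on the past and on the policy used in the first episode of a block. The sign $\xi$ is independent of these. With probability at least $1/2$, the variable $\xi(y-z)$ therefore has nonpositive mean under that policy. Its variance is at most 1.

In that case, by Kolmogorov's inequality, the partial sums of $\ell$ independent copies stay below $2\sqrt\ell$ with probability at least $3/4$. Couple these copies with the actual outcomes until the agent switches. It follows that, with probability at least $1/4$, the block is full or contains a switch between two of its episodes.

Let $N_i$ be the expected number of switches inside blocks of segment $i$, so that $\sum_iN_i\le N$. Let $\alpha_i$ be the probability that the segment ends with $|G|\ge g$. The segment has at least $(1-\alpha_i)n$ blocks in expectation. Its number $F_i$ of full blocks thus satisfies
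$$\mathbb EF_i\ge(1-\alpha_i)n/4-N_i.\tag{A.3}$$

**Full blocks force regret.** Consider a block that moves the counter from $G'$ to $G''$. Since $|z|<1$, its sum of $\xi(y_k-z)$ is at most $2\sqrt\ell+2\le4\sqrt\ell$. Hence
$$\sum_{k\in\text{block}}\xi y_k\le4\sqrt\ell+\frac{G'(G''-G')}g=4\sqrt\ell+\frac{G''^2-G'^2-(G''-G')^2}{2g}.$$

Let $G_i$ be the final counter of segment $i$. Let $D_i=|G_i|-\sum_k\xi y_k$, where the sum runs over the episodes of that segment. Summing over blocks and using $|G_i|\le g+\ell\le3g/2$ gives
$$D_i\ge|G_i|-\frac{G_i^2}{2g}+\frac{\ell^2F_i}{2g}-4n\sqrt\ell\ \ge\ \frac{|G_i|}4+\frac{gF_i}{2n}-\frac g{32}.$$
By (A.3) and $N\le qn/8$,
$$\sum_i\mathbb ED_i\ge\sum_i\Big(\frac{\alpha_ig}4+\frac{(1-\alpha_i)g}8-\frac{gN_i}{2n}-\frac g{32}\Big)\ge\frac{qg}{32}.$$

Some leaf $x$ has $\chi_i(x)G_i=|G_i|$ for every $i$. The policy that goes to $x$ beats the agent's realized reward by exactly $\frac{H-H_0}2\sum_iD_i$. The agent's realized reward and its total value have the same expectation. Therefore
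$$\mathbb E\,\mathrm{Regret}(K)\ge\frac H4\cdot\frac{q\ell\sqrt n}{32}\ge\frac T{256\sqrt n}\ge\frac T{1024}\sqrt{\frac qN}.$$
Since $q\ge\min\{N,\Gamma/6\}$, this implies (5.1). $\square$

### A.3 Proof of Proposition 5.4

Use the same parameters. The condition $N\le K/16$ ensures that $\ell\ge1$ and $\ell\ge K/(2qn)$.

The adversary can now compute $\pi^k$ before choosing $r^k$. At the start of a block, it chooses $\xi$ so that $\xi(y-z)$ has nonpositive mean. It ends the block at length $\ell$ or just before the next switch.

Every term $\xi(y_k-z)$ then has nonpositive conditional mean, so the term $4n\sqrt\ell$ disappears in expectation. That term was the only reason for requiring $\ell\ge2^{14}n$. Each block that is not full is followed by its own switch, which we count in $N_i$. So (A.3) still holds, and the rest of the proof is unchanged. $\square$

## B PROOF OF LEMMAS IN SECTIONS 4 AND 6

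We need the following form of the Hellinger chain rule.

**Lemma B.1.** Let $d_h=\mathsf D^2(P_h(\cdot|s_h,a_h),P_h'(\cdot|s_h,a_h))$. Then $\mathsf D^2(\mathbb P^\pi,\mathbb P^{\pi,P'})\le12\,\mathbb E^\pi\sum_hd_h$. The same holds for trajectories started at any $(h,s)$ or $(h,s,a)$.

*Proof.* Write $\mathsf D^2$ for the left side, and let $\Lambda_h=\prod_{h'<h}\sqrt{P'_{h'}/P_{h'}}$ along the trajectory. Given the trajectory up to $a_h$, the mean of $\Lambda_{h+1}$ is $\Lambda_h(1-d_h/2)$. Hence
$$\mathsf D^2=2(1-\mathbb E\Lambda_{H+1})=\mathbb E\sum_h\Lambda_hd_h.$$
Let $\sigma$ be the first $h$ with $\Lambda_h\ge6$. The terms before $\sigma$ contribute at most $6\,\mathbb E\sum_hd_h$. The remaining terms contribute at most
$$2\,\mathbb E[\Lambda_\sigma;\sigma<\infty]\le\tfrac{12}{25}\,\mathbb E[(\Lambda_\sigma-1)^2;\sigma<\infty]\le\tfrac{12}{25}\,\mathsf D^2.$$
The last step is data processing for the stopped trajectory. Rearranging proves the claim. $\square$

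### B.1 Proof of Lemma 4.1

Fix $h$. In a term indexed by $k$, all kernels and features are evaluated at $(s_h^k,a_h^k)$.

**Coverage.** Take an $\epsilon_0$-net $\mathcal N\subseteq\Xi$ of size at most $(1+2B/\epsilon_0)^d$. For $\theta\in\mathcal N$, let
$$f_\theta=P_\theta+\epsilon_0\|\phi\|_2,\qquad\tau_{k,\theta}=\sum_{s'}\sqrt{f_\theta(s')P_h(s')}.$$
The product $\prod_k\sqrt{f_\theta/P_h}(s_{h+1}^k)/\tau_{k,\theta}$ is a nonnegative martingale with mean one. Apply Ville's inequality and a union bound. With probability at least $1-1/(HT)$, this product stays below $|\mathcal N|HT$ at all times, for every $\theta\in\mathcal N$.

Let $\theta$ be the net point nearest to $\hat\theta$. Then $P_{\hat\theta}\le f_\theta\le P_{\hat\theta}+2\epsilon_0\|\phi\|_2$.

- The first inequality and the optimality of $\hat\theta$ give $\prod_k\sqrt{f_\theta/P_h}\ge1$. Hence $\sum_k(1-\tau_{k,\theta})\le\log(|\mathcal N|HT)$.
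- The second inequality and Cauchy–Schwarz give $\tau_{k,\theta}\le1-\mathsf D^2(P_{\hat\theta},P_h)/2+2/K$.

Thus $\sum_k\mathsf D^2(P_{\hat\theta},P_h)\le\beta$. A union bound over $h$ proves the first claim.

**Widths.** For an episode $k$ in batch $b$, define
$$g_k(s')=\max_{\theta\in\mathcal C_{b,h}}P_\theta(s')+\epsilon_0\|\phi(s')\|_2,\qquad\mathbf F_k=\sum_{s':\,\phi(s')\ne0}\frac{\phi(s')\phi(s')^\top}{g_k(s')},$$
and let $\boldsymbol\Sigma_b=\mathbf I/B^2+\sum_{k\text{ before }b}\mathbf F_k$.

Let $\theta,\theta'\in\mathcal C_{b,h}$. The sets are nested, so $P_\theta,P_{\theta'}\le g_k$ for every earlier $k$. This gives $\|\theta-\theta'\|_{\mathbf F_k}^2\le4\mathsf D^2(P_\theta,P_{\theta'})$. By the definition of $\mathcal C_{b,h}$,
$$\|\theta-\theta'\|_{\boldsymbol\Sigma_b}^2\le4+16\beta\le17\beta.$$

Now take $k\in b$ and a state $s'$ at which, say, $P_\theta\ge P_{\theta'}$. At that state,
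$$(\sqrt{P_\theta}-\sqrt{P_{\theta'}})^2\le\frac{(g_k-P_{\theta'})^2}{g_k}\le\frac{34\beta\|\phi\|^2_{\boldsymbol\Sigma_b^{-1}}}{g_k}+2\epsilon_0\|\phi\|_2.$$
Summing over $s'$ gives $w_{b,h}(s_h^k,a_h^k)^2\le34\beta\,\mathrm{tr}(\boldsymbol\Sigma_b^{-1}\mathbf F_k)+4/K^2$. The stopping rule also ensures $X_{b,h}\le\beta+2$. Therefore
$$X_{b,h}-\frac{4L_b}{K^2}\le34\beta\min\Big\{1,\mathrm{tr}\Big(\boldsymbol\Sigma_b^{-1}\sum_{k\in b}\mathbf F_k\Big)\Big\}\le68\beta\log\frac{\det\boldsymbol\Sigma_{b+1}}{\det\boldsymbol\Sigma_b}.$$

Since $\mathrm{tr}\,\mathbf F_k\le2d/\epsilon_0$, the logarithms sum to at most $d\iota$. This proves the second claim. Apart from the last batch, every batch shorter than $L$ has $X_{b,h}\ge\beta$ for some $h$, which gives the count. $\square$

### B.2 Proof of Lemma 6.1

Put $M=|I|H$. Start at a reliable $(h,s)$ and apply (1.2) to the function $(\sum_{h'\ge h}(A_{I,h'}^{\hat P})^2)^{1/2}$, which is at most $\sqrt HM$. By (3.1), its $L_2$ norm under any $P'\in\mathcal P_b$ is at most $2M$.

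From an arbitrary start, $\bar A_I$ vanishes until the first reliable state. Hence $\nu_I\le2M$. In a good batch $P\in\mathcal P_b$, so also $\|\bar A_I\|_*\le2M$ and $\|\bar A_I\|\le\nu_I$.

Assume that the batch is good, and define
$$\omega_h(s,a)^2=12\,\mathbb E^{\pi_b}\Big[\sum_{h'\ge h}w_{b,h'}^2\,\Big|\,s_h=s,a_h=a\Big].$$
Define $\omega_h(s)$ in the same way, conditioning on the state only.

By Lemma B.1 and (1.2), the action values under $P'$ and $P$ differ by at most $M\omega_h(s,a)$. Centering over actions does not increase second moments, and $\mathbb E^{\pi_b}\omega_h(s_h,a_h)^2\le\omega_b^2$. Thus
$$\|A_I^{P'}-A_I\|\le\sqrt HM\omega_b=e_I.\tag{B.1}$$
For any direction $u$ bounded by $M$, Lemma B.1 and (1.2) also give
$$\big|\|u\|_{P'}-\|u\|\big|\le e_I.\tag{B.2}$$

At an unreliable $(h,s)$, the triangle inequality and Lemma B.1 give $2\omega_h(s)>H^{-1/2}$. Stopping at the first such state shows that $\pi_b$ visits one with probability at most $4H\omega_b^2$. By (3.1), the restriction of $A_I$ to unreliable states then has norm at most $2e_I$.

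Together with (B.1) for $\hat P$, this gives $\|\bar A_I-A_I\|\le3e_I$. The remaining two bounds follow from this inequality, (B.1) and (B.2). $\square$

### B.3 Proof of Lemma 6.2

Drop the index $b$ from $\pi$ and $\lambda$, and put $M=L_bH$. The functions $Q_h$ and $U_h$ take values in $[0,M]$. Since $P\in\mathcal P_b$, we have $Q_h\ge R_{b,h}+P_hU_{h+1}$. Hence
$$\Delta_b/\lambda=\mathbb E^{\pi^*}\sum_h(Q_h-U_h)\ge V^{\pi^*}(R_b)-U_1(s_1).\tag{B.3}$$

Let $P^+$ attain the maxima in (4.1), and take expectations under $(\pi,P^+)$. Let $\delta_h$ be $U_h$ minus the stage-$h$ value function of $\pi$ under $P^+$ and $R_b$. Define
$$\gamma_h(s)=\delta_h(s)-\mathbb E[\delta_{h+1}|s_h=s]=U_h(s)-\mathbb E_{a\sim\pi_h}Q_h(s,a).$$
Jensen's inequality gives $\gamma_h\ge0$. Consequently $0\le\delta_h\le M$ and $\delta_1(s_1)=\mathbb E\sum_h\gamma_h$. Since $e^x\le1+x+x^2$ for $x\le1$,
$$\gamma_h(s)\le\lambda\,\mathrm{Var}_{a\sim\pi_h}Q_h(s,a)\le2\lambda\,\mathbb E_{a\sim\pi_h}A_{b,h}^{P^+}(s,a)^2+2\lambda\,\mathrm{Var}(\delta_{h+1}|s_h=s).$$
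Moreover,
$$\mathbb E\sum_h\mathrm{Var}(\delta_{h+1}|s_h)=\mathbb E\sum_h\big(\delta_{h+1}^2-(\delta_h-\gamma_h)^2\big)\le2M\delta_1(s_1).$$

Thus $\delta_1(s_1)\le2\lambda\|A_b^{P^+}\|_{P^+}^2+4\lambda M\delta_1(s_1)$. As $\lambda M\le1/8$, we obtain $\delta_1(s_1)\le4\lambda\|A_b^{P^+}\|_{P^+}^2$.

Finally, Lemma B.1 and (1.2) give $V^{\pi,P^+}(R_b)-V^\pi(R_b)\le M\omega_b$. Combining the last two bounds with (B.3) proves the lemma. $\square$

### B.4 Proof of Lemma 6.3

**(i)** Let $\|u'\|_*\le\kappa$. From any starting state, the divergence $\mathrm{KL}(\mathbb P^\pi\|\mathbb P^{\pi[u']})$ equals
$$-\mathbb E^\pi\sum_h\log(1+u_h')\le\mathbb E^\pi\sum_hu_h'^2\le\kappa^2.$$
By Pinsker's inequality, the two laws are within $\kappa$ in total variation.

Cut the trajectory into consecutive pieces. Make a cut as soon as the sum of $u_h$ over the current piece reaches $4\kappa$ in absolute value, or the sum of $u_h^2$ reaches $16\kappa^2$. Given its starting state, a piece is cut with probability at most $1/8$ under $\pi$, by Kolmogorov's and Markov's inequalities. Under $\pi[u']$, this probability is at most $1/8+\kappa\le1/4$.

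So with probability at least $1-4^{-m}\ge1-T^{-6}$, there are at most $m$ pieces. Each contributes at most $5\kappa$ to $|\sum_hu_h|$ and at most $17\kappa^2$ to $\sum_hu_h^2$. The trajectory is then typical for $u$. The same argument applies to $v$.

Taking $u'\in\{0,u,u+v\}$ gives the probability bound. On $\mathcal T$, we have $|\log Z_u|\le\epsilon+\epsilon^2$, so $Z_u\ge1/2$.

**(ii)** Let $X=|\sum_hv_h|+(\sum_hv_h^2)^{1/2}$, so that $\mathbb E^\pi X^2\le4\|v\|^2$. On $\mathcal T$, we have $X\le2\epsilon$ and
$$\log\frac{Z_{u+v}}{Z_u}=\sum_hv_h+O\Big(\sum_h|v_h|(|u_h|+|v_h|)\Big)=\sum_hv_h+O(\epsilon X).$$
Exponentiating and using $Z_u=1+O(\epsilon)$ gives
$$Z_{u+v}-Z_u=\sum_hv_h+O(\epsilon X)\quad\text{on }\mathcal T.\tag{B.4}$$

Let $F=\sum_hA_{I,h}$. Telescoping the Bellman equation shows that $V^{\pi[u]}(R_I)-V^\pi(R_I)=\mathbb E^\pi[Z_uF]$. By martingale orthogonality, $\mathbb E^\pi[F\sum_hv_h]=\langle v,A_I\rangle$ and $\mathbb E^\pi F^2=\|A_I\|^2$.

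It remains to bound $\mathbb E^\pi[(Z_{u+v}-Z_u-\sum_hv_h)F]$. The contribution of $\mathcal T$ is $O(\epsilon)\|v\|\|A_I\|$, by (B.4) and Cauchy–Schwarz. The contribution of its complement is $O(T^{-3})$ by (i), because $|F|\le T^2$ and $|\sum_hv_h|\le H$.

**(iii)** We have $\mathbb E^{\pi[u]}\rho\le1$. Therefore
$$\mathbb E^{\pi[u]}\rho^2-1\le\mathbb E^{\pi[u]}(\rho-1)^2\le\mathbb E^\pi\big[\mathbb 1_{\mathcal T}(Z_{u+v}-Z_u)^2/Z_u\big]+2T^{-6}.$$
By (B.4) and (i), the expectation on the right is $O(\|v\|^2)$. $\square$

### B.5 Proof of Lemma 6.4

Fix the adversary's random seed and write $\lambda=\lambda_b$. Until $c_0$ is chosen at the end, all implied constants are independent of it. By (4.3) and Lemma 6.1, each bet has $\|v_I\|_*\le\kappa/m$. Lemma 6.3 therefore applies to any bet together with any other active bets.

**Splitting the gain.** For a pair $(I,I')$, let $u_I$ be the sum of the higher-level bets active during $I'$. This sum is constant on $I'$, because the intervals are nested. Adding the bets from the highest level to the lowest gives
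$$\mathrm{Gain}_b=\sum_{(I,I')}\zeta_I\big[V^{\pi_b[u_I+v_I]}(R_{I'})-V^{\pi_b[u_I]}(R_{I'})\big]\ge\sum_{(I,I')}\Big[\frac{\zeta_I}{p_I}Y_I-O(T^{-3})\Big].$$
The inequality is Lemma 6.3(ii), with
$$Y_I=c_I\big(\langle\bar A_I,A_{I'}\rangle-C_1\epsilon\|\bar A_I\|\|A_{I'}\|\big).$$
When $C_1\epsilon\le1$, we have $|Y_I|\le2c_I\|\bar A_I\|\|A_{I'}\|\le T$.

**One bet is nearly invisible.** Condition on everything before the draw of $\zeta_I$, including all earlier coins. Let $\mathbb E$ denote this conditional expectation. Let $\mathbb E_1$ and $\mathbb E_0$ condition further on $\zeta_I=1$ and $\zeta_I=0$. Then $\mathbb E[\zeta_IY_I/p_I]=\mathbb E_1Y_I$. We claim that
$$|\mathbb E_1Y_I-\mathbb EY_I|\le O(\epsilon)\sqrt{\mathbb EY_I^2}+O(1/T).\tag{B.5}$$

The claim is trivial if $p_I=1$. Otherwise, (4.2) and Lemma 6.1 give $\|v_I\|^2\le\epsilon^2/|I|$.

Consider the record of rewards, trajectories and lower-level coins generated during $I'$. This record determines $Y_I$. Under both values of $\zeta_I$, the rewards, the other bets, their probabilities and the end of the batch are the same functions of the preceding record. The likelihood ratio of the record is therefore
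$$\prod_{k\in I'}Z_{u^k+v_I}/Z_{u^k},$$
where $u^k$ is the sum of the other bets active in episode $k$.

Let $\Lambda$ be this product with each factor truncated as in Lemma 6.3(iii). There are at most $|I|$ factors. Iterated conditioning and Lemma 6.3 give
$$\mathbb E_0\Lambda^2\le\big(1+O(\epsilon^2/|I|+T^{-6})\big)^{|I|}=1+O(\epsilon^2+T^{-5}),\qquad\mathbb E_0\Lambda\ge1-2T^{-5}.$$
Hence $\mathbb E_0(\Lambda-1)^2=O(\epsilon^2+T^{-5})$. The truncation has little effect on the mean, since $|\mathbb E_1Y_I-\mathbb E_0[\Lambda Y_I]|\le2T^{-4}$. By Cauchy–Schwarz,
$$|\mathbb E_1Y_I-\mathbb E_0Y_I|\le O(\epsilon)\sqrt{\mathbb E_0Y_I^2}+O(1/T).$$
Finally, $\mathbb E_1Y_I-\mathbb EY_I=(1-p_I)(\mathbb E_1Y_I-\mathbb E_0Y_I)$ and $(1-p_I)\mathbb E_0Y_I^2\le\mathbb EY_I^2$. This proves (B.5).

The direction $\bar A_I$ is known when $\zeta_I$ is drawn, so $\sqrt{\mathbb EY_I^2}\le c_I(\|\bar A_I\|^2+\mathbb E\|A_{I'}\|^2)$. Using $\|\bar A_I-A_I\|\le3e_I$ and Young's inequality, we obtain
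$$\mathbb E\Big[\frac{\zeta_I}{p_I}Y_I\Big]\ge c_I\,\mathbb E\Big[\langle A_I,A_{I'}\rangle-O(\epsilon)\big(\|A_I\|^2+\|A_{I'}\|^2\big)-O(e_I^2/\epsilon)\Big]-O(1/T).\tag{B.6}$$

**Summing over levels.** Let $W^{(j)}$ be the sum of $\|A_I\|^2$ over the intervals of level $j$. Additivity of $A_I$ gives
$$W^{(j+1)}-W^{(j)}=2\sum_{\text{pairs of level }j}\langle A_I,A_{I'}\rangle.$$
By summation by parts, and since $W^{(0)}\le H^2L_b$,
$$\sum_{(I,I')}c_I\langle A_I,A_{I'}\rangle=16\lambda\big(W_b-(J+1)W^{(0)}\big)\ge16\lambda W_b-32m\lambda H^2L_b.$$

Each interval belongs to at most one pair, there are fewer than $L_b$ pairs, and $c_I\le32m\lambda$. The error terms in (B.6) therefore sum to at most
$$O(c_0)\lambda W_b+O(m^2\lambda E_b/c_0)+O(L_b/T).$$
Choose $c_0$ so that the first of these is at most $\lambda W_b$. The tower property then gives the lemma. $\square$
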